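# Global $\mu$-stability and finite-time control of octonion-valued neural networks beyond delay-independent criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study octonion-valued neural networks (OVNNs) with Lipschitz activations and unbounded asynchronous delays. The $\mu$-stability theorem of Wang and Liu requires the damping of each neuron to dominate all its couplings. We replace this requirement by two weaker inequalities, one controlling the speed of a solution and one controlling its size. When the delayed arguments $t-\tau(t)$ have small Lipschitz constants, the admissible delayed weights can be larger by an arbitrary factor. For proportional delays, both inequalities are sharp in terms of the gain matrices, up to the boundary case and an arbitrarily small change of the delay ratios. Under the first inequality, and for a class of delays that includes proportional and power-type ones, we obtain a necessary and sufficient condition: the network is uniformly globally $\mu^\gamma$-stable for some $\gamma>0$ exactly when an associated static recursion is. If moreover the delays are proportional and the activations are differentiable at the equilibrium, we find the optimal local decay exponent. Under closed-loop forms of the two inequalities, a delay-free relay controller reaches a target in finite time whenever its amplitude exceeds the residual at the target.

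## 1. Introduction

Neural networks with complex, quaternion or octonion states process several real signals in each neuron. The octonion-valued model is due to Popa [2], who also studied its exponential stability under delays [3].

With unbounded delays, exponential convergence usually fails. Chen and Wang [4] introduced $\mu$-stability to describe the slower rates that occur. Criteria were later obtained from generalized Halanay inequalities [5], for positive systems [6], and for quaternion-valued networks [7]. Wang and Liu [1] proved a $\mu$-stability theorem for OVNNs with asynchronous delays and used it to design finite-time controllers. Recently, Li and Li [8] treated unbounded delays through an integral inequality whose kernel has mass less than one.

Criteria of this kind see a delay only through upper bounds on it or on its derivative. They therefore cover the zero delay as well, and cannot apply to a network that is unstable without delay.

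Linear theory suggests that much is lost in this way. For the pantograph equation $\dot x(t)=Jx(t)+J_1x(rt)$ with $0<r<1$ and $J$ Hurwitz, decay is governed by the static matrix $J^{-1}J_1$ [9–11]. Čermák [12] compared scalar linear equations with more general delays to functional equations without derivatives. Appleby and Lawless [13] remark that they know no necessary and sufficient conditions for multidimensional equations with general unbounded delay. We take from the linear theory the observation that differentiating the equation multiplies the delayed gain by $r$. A related balance, between the expansion of a nonlinearity and the contraction of $t-\tau(t)$, appears in the work of Müller, Otto and Radons on laminar chaos in scalar equations with periodic delay [14].

For nonlinear networks, static stability alone is not enough. The delay slows oscillations down, but an activation can multiply their frequency and restore them. This paper quantifies that competition.

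(1) A weaker criterion for global $\mu$-stability is proved.

Theorem 2 contains [1, Theorem 2]. For suitable Lipschitz delays it also covers networks that are unstable without delay. Theorem 3 shows in what sense its two inequalities are sharp for proportional delays.

(2) Exact conditions and rates are obtained for regular delays.

Under the first inequality and Assumption 4 below, Theorem 4 gives a necessary and sufficient condition for uniform global stability. Theorem 5 gives the optimal local exponent for proportional delays and differentiable activations.

(3) The finite-time theorem is strengthened.

Theorem 6 contains [1, Theorem 3] and removes the delayed-gain term from the required relay amplitude.

Section 2 describes the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendices.

**Notation 1.** $\mathbb O$ denotes the octonions. Inequalities between real vectors or matrices are entrywise. A matrix $P$ is Metzler if its off-diagonal entries are nonnegative. In that case $e^{Pt}\ge0$ for $t\ge0$, and $P$ is Hurwitz if and only if $P\xi<0$ for some $\xi>0$.

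**Notation 2.** The space $X=\mathbb O^n$ is split into real normed subspaces, $X=X_1\oplus\dots\oplus X_N$, called blocks. For $x\in X$ and $\xi>0$, put
$$|x|=(|x_1|,\dots,|x_N|)^T,\qquad \|x\|_\xi=\max_i|x_i|/\xi_i,\qquad \|x\|=\max_i|x_i|.$$
For an initial function, $\|\varphi\|$ is the supremum norm. The constant $K$ may change from line to line.

## 2. Problem model and preliminaries

The algebra $\mathbb O$ has the real basis $e_0=1,e_1,\dots,e_7$; its multiplication table is given in [1]. Its Euclidean norm satisfies $|ax|=|a||x|$ and $\langle x,ax\rangle=(\operatorname{Re}a)|x|^2$. The span of $e_0,e_1$ is a copy of $\mathbb C$.

The network is
$$\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^na_{pq}f_q(w_q(t))+\sum_{q=1}^nb_{pq}g_q\big(w_q(t-\tau_{pq}(t))\big)+I_p,\tag{1}$$
where $d_p>0$, $a_{pq},b_{pq},I_p\in\mathbb O$, and $f_q,g_q:\mathbb O\to\mathbb O$ are globally Lipschitz.

List the distinct delays as $\tau_1,\dots,\tau_m$ and put $h_k(t)=t-\tau_k(t)$. Collect the undelayed terms in $F$ and the terms with delay $\tau_k$ in $G_k$. Then (1) becomes
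$$\dot w(t)=F(w(t))+u(t),\qquad u(t)=\sum_{k=1}^mG_k\big(w(h_k(t))\big).\tag{2}$$

**Assumption 1.** There are $N\times N$ matrices $C=\operatorname{diag}(c_i)$, $S=\operatorname{diag}(\sigma_i)$, $A\ge0$ and $B_k\ge0$, with $0<c_i\le\sigma_i$ and $A_{ii}=0$, such that:

(i) if $x,x'$ differ only in block $i$, then
$$[x_i-x_i',F_i(x)-F_i(x')]\le-c_i|x_i-x'_i|,\qquad |F_i(x)-F_i(x')|\ge\sigma_i|x_i-x_i'|;$$

(ii) if $x_i=x_i'$, then $|F_i(x)-F_i(x')|\le(A|x-x'|)_i$;

(iii) $|G_k(x)-G_k(x')|\le B_k|x-x'|$ for all $x,x'$.

Here $[y,v]=\lim_{\varepsilon\downarrow0}(|y+\varepsilon v|-|y|)/\varepsilon$ is the one-sided derivative of the block norm. It is subadditive in $v$, and its absolute value is at most $|v|$. Hence $\sigma_i=c_i$ is always admissible.

**Remark 1.** Take the neurons as blocks. Then one may use $|a_{pq}|\operatorname{Lip}(f_q)$ and $|b_{pq}|\operatorname{Lip}(g_q)$ as the entries of $A$ and $B_k$. If $f_p$ is the identity and $d_p>\operatorname{Re}a_{pp}$, then
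$$c_p=d_p-\operatorname{Re}a_{pp},\qquad \sigma_p=|d_p-a_{pp}|.$$
Thus the seven imaginary parts of a self-weight can make $\sigma_p$ much larger than $c_p$.

**Assumption 2.** Each $\tau_k$ is measurable and nonnegative, and $h_k(t)\to\infty$ as $t\to\infty$.

We call $r_k>0$ a *slope bound* of $h_k$ if $h_k$ is $r_k$-Lipschitz on some half-line $[T,\infty)$.

Initial data are bounded continuous functions $\varphi$ on $(-\infty,t_0]$, with $t_0\ge0$. By Picard iteration, each determines a unique solution, which is locally Lipschitz on $[t_0,\infty)$.

**Assumption 3.** The function $\mu:[0,\infty)\to(0,\infty)$ is nondecreasing, locally absolutely continuous and unbounded. For some $\alpha,\beta_k\ge0$,
$$\limsup_{t\to\infty}\frac{\dot\mu(t)}{\mu(t)}\le\alpha,\qquad\limsup_{t\to\infty}\frac{\mu(t)}{\mu(h_k(t))}\le1+\beta_k.$$
A formula such as $\mu(t)=\ln t$ is always meant for large $t$.

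Assumption 1 has two consequences, obtained by changing first block $i$ and then the other blocks. If $\dot x=F(x)+u$ and $\dot x'=F(x')+u'$, then almost everywhere
$$\frac d{dt}|x-x'|\le(A-C)|x-x'|+|u-u'|.\tag{3}$$
For all $x,x'\in X$,
$$|F(x)-F(x')|\ge(S-A)|x-x'|.\tag{4}$$

**Lemma 1.** Let Assumption 1 hold, and let $(A-C)\xi\le-c\xi$ with $\xi>0$ and $c>0$. Then solutions as in (3) satisfy, for $t\ge s$,
$$\|x(t)-x'(t)\|_\xi\le e^{-c(t-s)}\|x(s)-x'(s)\|_\xi+c^{-1}\sup_{[s,t]}\|u-u'\|_\xi.\tag{5}$$
For each $u\in X$, the equation $F(x)+u=0$ has a unique solution $\Phi(u)$, and $\Phi$ is Lipschitz.

*Proof.* Integrate (3), using $e^{(A-C)t}\ge0$ and $e^{(A-C)t}\xi\le e^{-ct}\xi$. This gives (5). For constant $u$, the time-$t$ maps with $t>0$ are commuting contractions, so they have a unique common fixed point. Applying (5) to two constant solutions and letting $t\to\infty$ shows that $\Phi$ is Lipschitz. ∎

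**Definition 1.** Network (1) is *globally $\mu$-stable* if it has an equilibrium $z^*$ and, for each $t_0$, there is $W$ such that
$$\|w(t)-z^*\|\le W\|\varphi-z^*\|/\mu(t)$$
for all $\varphi$ and all $t\ge t_0$.

This is the notion of [4], with the additional requirement that the bound be linear in the initial error.

**Definition 2.** An equilibrium is *globally finite-time stable* if it is Lyapunov stable and every solution equals it from some time on.

## 3. Main results

For $\gamma\ge0$ we use a dynamic and a static condition.

**(D$_\gamma$)** There are $\theta\in[0,1]$, slope bounds $r_k$ and a vector $\xi>0$ such that
$$\Big(\gamma\alpha I+A-C+\sum_k(1+\beta_k)^\gamma r_k^{\theta}B_k\Big)\xi<0.$$
If $\theta=0$, no slope bounds are required and $r_k^\theta$ means $1$.

**(S$_\gamma$)** There is a vector $\zeta>0$ such that
$$\Big(A-S+\sum_k(1+\beta_k)^\gamma B_k\Big)\zeta<0.$$

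Conditions (D$_0$) and (S$_0$) do not involve $\mu$. For $\gamma>0$, the conditions are (D$_1$) and (S$_1$) for the function $\mu^\gamma$. Each (D$_\gamma$) implies that $A-C$ is Hurwitz.

### 3.1. Existence and uniqueness of the equilibrium point

**Theorem 1.** Under Assumption 1 and (S$_0$), network (1) has exactly one equilibrium.

The proof, in Appendix A, is the usual homeomorphism argument.

### 3.2. $\mu$-stability of OVNN

**Theorem 2.** Under Assumptions 1–3, (D$_1$) and (S$_1$), network (1) is globally $\mu$-stable.

The proof is in Appendix B. Condition (D$_1$) forces the increments of a solution to decay, before the solution is even known to be bounded. The state then follows the static response $\Phi(u(t))$, and (S$_1$) controls its size.

**Remark 2.** Take the $8n$ real coordinates as blocks, with $S=C$, $\theta=0$, $\beta_k=\beta$ and $\xi=\zeta$. Read $C,A,B_k$ from the bounds on partial derivatives in [1, Assumption 1]. Both conditions then become the hypothesis of [1, Theorem 2].

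In general, the case $\theta=0$ is a comparison criterion of the known type [5, 6]. The new case is $\theta>0$, which helps when some $r_k<1$.

Two families of delays give especially simple criteria, both with $\theta=1$.

**Corollary 1.** Let Assumption 1 hold, let $h_k(t)=r_kt$ with $0<r_k<1$, and let $\gamma>0$. The network is globally $t^\gamma$-stable if both matrices
$$A-C+\sum_kr_k^{1-\gamma}B_k,\qquad A-S+\sum_kr_k^{-\gamma}B_k\tag{6}$$
are Hurwitz.

**Corollary 2.** Let Assumption 1 hold, let $h_k(t)=t^{\nu_k}$ for large $t$ with $0<\nu_k<1$, and let $\gamma>0$. The network is globally $(\ln t)^\gamma$-stable if $A-C$ and $A-S+\sum_k\nu_k^{-\gamma}B_k$ are Hurwitz.

In Corollary 2 every positive number is a slope bound, so (D$_\gamma$) does not restrict the delayed weights.

The next theorem shows that neither matrix in (6) may be allowed an unstable eigenvalue.

**Theorem 3.** Take any matrices $C,S,A,B_k$ of the form allowed in Assumption 1, distinct $r_k\in(0,1)$, and $\gamma\ge0$. Suppose that one of the matrices (6) has an eigenvalue with positive real part. Then, for every $\varepsilon>0$, there are positive $r_k'\in(r_k-\varepsilon,r_k]$ and an OVNN with $h_k(t)=r'_kt$ such that:

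(i) Assumption 1 holds with the given matrices, each block consisting of finitely many neurons;

(ii) $0$ is an equilibrium, and some solution satisfies $t^\gamma\|w(t)\|\to\infty$.

Appendix C gives the construction.

For an individual network, (S$_\gamma$) may miss cancellations between weights. It can be replaced by an exact condition when the delays are regular in the following sense.

**Assumption 4.** The function $\mu$ is strictly increasing, each $h_k$ has a slope bound, and $\liminf_{t\to\infty}\mu(t)/\mu(h_k(t))>1$. Any two finite compositions of the $h_k$, including the identity, either agree for all large $t$ or have a distance tending to infinity.

The delays of Corollaries 1 and 2 satisfy this with $\mu=t$ and $\mu=\ln t$, respectively. For a single delay, the condition on compositions follows from $\tau(t)\to\infty$.

Suppose that $A-C$ is Hurwitz, and put $\Psi(y_1,\dots,y_m)=\Phi(\sum_kG_k(y_k))$. Deleting the derivative from (2) gives the *static recursion*
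$$y(t)=\Psi\big(y(h_1(t)),\dots,y(h_m(t))\big),\qquad t>t_0.\tag{7}$$
Its initial data are arbitrary bounded functions on $(-\infty,t_0]$. Under Assumption 4, for large $t_0$, each value $y(t)$ is determined in finitely many steps.

Fix an equilibrium $z^*$. Call $\gamma>0$ a *uniform exponent* of (1), or of (7), if there are $W,T$ such that all its solutions $x$ satisfy
$$\|x(t)-z^*\|\le W\Big(\frac{\mu(t_0)}{\mu(t)}\Big)^{\gamma}\|\varphi-z^*\|,\qquad t\ge t_0\ge T.\tag{8}$$
For the network, this implies global $\mu^\gamma$-stability, since Gronwall's inequality covers the times before $T$.

Let $\gamma_{\rm net}$ and $\gamma_{\rm st}$ be the suprema of the uniform exponents of (1) and (7). Let $\gamma_D$ be the supremum of the $\gamma$ satisfying (D$_\gamma$). An empty supremum is $0$.

**Theorem 4.** Let Assumptions 1–4 hold, let $A-C$ be Hurwitz, and let $z^*$ be an equilibrium. Then
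$$\min\{\gamma_{\rm st},\gamma_D\}\le\gamma_{\rm net}\le\gamma_{\rm st}.\tag{9}$$
In particular:

(i) under (D$_0$), the network has a uniform exponent if and only if the static recursion has one;

(ii) if $\alpha=0$ and every $h_k$ has arbitrarily small slope bounds, then $\gamma_{\rm net}=\gamma_{\rm st}$, whatever the delayed weights.

For a single delay, the condition concerns only the iterates of a map on $\mathbb O^n$.

**Corollary 3.** In Theorem 4, let $m=1$, assume (D$_0$), and suppose $\mu(t)/\mu(h_1(t))\to1+\beta$. Let $\rho$ be the infimum of the numbers $\rho'>0$ for which some $W$ satisfies
$$\|\Psi^j(x)-z^*\|\le W(\rho')^j\|x-z^*\|\qquad\text{for all }x\in X,\ j\ge0.$$
The network has a uniform exponent if and only if $\rho<1$. In that case $\gamma_{\rm st}=\ln(1/\rho)/\ln(1+\beta)$.

Both results are proved in Appendix D. For proportional delays and differentiable activations, the eventual rate is not limited by $\gamma_D$.

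**Theorem 5.** Let Assumption 1 hold with $A-C$ Hurwitz, and let $h_k(t)=r_kt$ with $0<r_k<1$. Suppose that the activations are differentiable at an equilibrium $z^*$. Put $J=F'(z^*)$, $J_k=G_k'(z^*)$ and
$$\gamma^*=-\sup\Big\{\operatorname{Re}\lambda:\det\Big(J+\sum_kr_k^\lambda J_k\Big)=0\Big\},$$
with $\gamma^*=\infty$ if there is no root.

(i) Every solution converging to $z^*$ satisfies $\|w(t)-z^*\|=O(t^{-\gamma})$ for all $\gamma<\gamma^*$.

(ii) Estimate (8) with $\mu=t$ fails for every positive $\gamma>\gamma^*$, even if $\varphi$ is restricted to a neighbourhood of $z^*$.

The exponent $\gamma^*$ is the one familiar from linear pantograph equations [9–11]. Under Corollary 1, or when $\gamma_{\rm net}>0$, part (i) applies to every solution of the nonlinear network. The proof is in Appendix E.

### 3.3. Finite-time control for OVNN

Let the block norms be Euclidean. Choose a target $\hat z\in X$, and write
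$$x=w-\hat z,\qquad \hat I=F(\hat z)+\sum_kG_k(\hat z).$$
Add to block $i$ the control
$$U_i=-\kappa_ix_i-\hat\kappa_i\operatorname{Sgn}(x_i),\qquad\kappa_i\ge0,\quad\hat\kappa_i>0.\tag{10}$$
Here $\operatorname{Sgn}(x_i)=x_i/|x_i|$ for $x_i\neq0$, and $\operatorname{Sgn}(0)$ is the closed unit ball. Solutions are those of the resulting differential inclusion. For scalar blocks, (10) is the controller of [1].

Absorb the terms $-\kappa_ix_i$ into $F$. This raises $c_i$ by $\kappa_i$, so the uncontrolled network need not have $c_i>0$.

**Theorem 6.** Let Assumptions 1 and 2 hold for this $F$, and let $\hat\kappa_i>|\hat I_i|$ for all $i$. Suppose that (D$_0$) holds, and that (S$_0$) holds with $\sigma_i$ replaced by
$$\hat\sigma_i=\max\Big\{c_i,\ \sigma_i\sqrt{1-|\hat I_i|^2/\hat\kappa_i^2}\Big\}.$$
Then $\hat z$ is globally finite-time stable. If instead $\hat\kappa_i<|\hat I_i|$ for some $i$, then $\hat z$ is not an equilibrium of the controlled network.

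Appendix F proves this in two phases, as in [1].

**Remark 3.** With the choices of Remark 2, the condition on the linear gains in [1, Theorem 3] implies both matrix conditions here. That theorem also requires $\hat\kappa_i>|\hat I_i|+\sum_k(B_k\xi)_i$. Theorem 6 removes the sum and needs no function $\mu$.

**Remark 4.** Apart from the construction for Theorem 3, the proofs use only the form (2). They therefore apply over every finite-dimensional real algebra, including the Clifford algebras mentioned in the conclusion of [1].

## 4. Examples

### 4.1. A neuron with an imaginary self-weight

Let $b,\omega>0$, and consider
$$\dot w(t)=-w(t)+\omega e_1w(t)+b\,g(w(h(t))),$$
where $g$ is $1$-Lipschitz and $g(0)=0$. Here $c=1$, $\sigma=\sqrt{1+\omega^2}$ and $B_1=b$. For $h(t)=rt$, Corollary 1 gives global power stability whenever
$$b<\min\{1/r,\ \sigma\}.$$
For $h(t)=\sqrt t$, Corollary 2 gives logarithmic stability whenever $b<\sigma$.

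Take $g=\tanh$ in each real coordinate, as is allowed in [1]. With zero delay, the origin is unstable for $b>1$. Hence no criterion that also covers the zero delay can admit $b>1$. Yet for $\omega=100$, $r=0.01$ and $b=50$, the network is globally $t^{0.15}$-stable. Theorem 5 gives $\gamma^*=\ln(\sigma/b)/\ln(1/r)\approx0.1505$.

The bound $b<1/r$ is needed even for smooth bounded activations. Let $r=1/M$ with an integer $M\ge2$. Choose a smooth bounded function $\eta$, vanishing near $0$, with $0\le\eta(\varrho)\le\varrho$, $\eta(1)=1$ and $|\eta'|\le2$. Let $g$ be the orthogonal projection onto $\mathbb C$ followed by
$$\varrho\exp(e_1\psi)\mapsto M^{-1}\eta(\varrho)\exp(e_1M\psi).$$
This $g$ is $1$-Lipschitz. For $b=M$, the function $w(t)=\exp(e_1\omega t)$ is a periodic solution. The static map has Lipschitz constant at most $M/\sigma$, which is arbitrarily small for large $\omega$. So (D$_0$) cannot be omitted from Theorem 4(i).

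### 4.2. Two neurons with cancelling weights

Let $g$ be the coordinatewise $\tanh$, let $b>0$, and consider
$$\dot w_p(t)=-p\,w_p(t)+p\,b\big[g(w_2(h(t)))-g(w_1(h(t)))\big],\qquad p=1,2.$$
With zero delay, the linearization in each real coordinate has trace $b-3$, so the origin is unstable for $b>3$. With the neurons as blocks, (S$_0$) requires $b<1/2$.

However, the two components of $\Psi(y)$ are equal. Thus $\Psi^2=0$ and $\gamma_{\rm st}=\infty$.

For $h(t)=rt$, condition (D$_0$) holds when $2br<1$. Theorem 4 then gives global power stability. Since $J^{-1}J_1$ is nilpotent, Theorem 5 shows that every solution decays faster than every power of $t$.

For $h(t)=\sqrt t$, Theorem 4(ii) gives global $(\ln t)^\gamma$-stability for all $b$ and all $\gamma>0$.

## 5. Conclusion

The dominance condition of [1] can be split into a dynamic and a static inequality. In the dynamic one, each delayed gain is discounted by the slope of its delayed argument. For proportional delays both are sharp in the sense of Theorem 3. For regular delays, the dynamic inequality reduces uniform global stability exactly to that of a static recursion. The same method weakens the conditions for finite-time control.

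The gain over comparison criteria requires a slope bound below one, so it does not occur for bounded delays. The adaptive controller of [1] is not considered here.

## Appendix A: Proof of Theorem 1

Put $H=F+\sum_kG_k$. Given $x,x'$, choose $i$ with $|x_i-x_i'|=\zeta_i\|x-x'\|_\zeta$. By (4) and Assumption 1(iii),
$$|H_i(x)-H_i(x')|\ge\Big(\big(S-A-\textstyle\sum_kB_k\big)\zeta\Big)_i\,\|x-x'\|_\zeta.$$
By (S$_0$), there is therefore $\varepsilon>0$ with $\|H(x)-H(x')\|\ge\varepsilon\|x-x'\|$ for all $x,x'$. So $H$ is injective and has closed image. The image is open by invariance of domain. Hence $H$ is bijective and has exactly one zero. ∎

## Appendix B: Proof of Theorem 2

The main step is a tracking estimate that does not use the static condition.

**Lemma 2.** Under Assumptions 1–3 and (D$_1$), there are $T_0,K$ with the following property. Let $w$ be any solution, with any initial time $t_0$. Suppose that

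- $T\ge T_0$, and $h_k(t)\ge t_0$ for all $t\ge T$ and all $k$;
- $\mu(T')\ge2\mu(T)$;
- $\|w(s')-w(s)\|_\xi\le Q(s'-s)^\theta$ for $t_0\le s<s'\le T'$.

Then
$$\|w(t)-\Phi(u(t))\|_\xi\le KQ\,\mu(T)/\mu(t),\qquad t\ge T.$$

*Proof.* Since (D$_1$) is strict, there are $\alpha'>\alpha$, $b_k>1+\beta_k$ and $\rho\in[1/2,1)$ such that
$$P=\alpha'I+A-C,\qquad R=\sum_kb_kr_k^\theta B_k$$
satisfy $P\xi<0$ and $R\xi\le-\rho P\xi$. Choose $T_0$ so that, on $[T_0,\infty)$, we have $\dot\mu\le\alpha'\mu$ almost everywhere and $\mu\le b_k\,\mu\circ h_k$. If $\theta>0$, require also that $h_k$ be $r_k$-Lipschitz there.

Fix $U>T'$ and put
$$H=\sup_{t_0\le s<s'\le U}\frac{\mu(s)\|w(s')-w(s)\|_\xi}{(s'-s)^\theta}.$$
This is finite because $w$ is locally Lipschitz. We bound the quotient in two cases.

*Case $s\le T$.* If $s'\le T'$, the quotient is at most $Q\mu(T)$. Otherwise, splitting the increment at $T'$ bounds it by
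$$Q\mu(T)+H\mu(T)/\mu(T')\le Q\mu(T)+\rho H.$$

*Case $s>T$.* Put $\delta=s'-s$, and let $T\le t\le U-\delta$. The times $h_k(t)$ and $h_k(t+\delta)$ lie in $[t_0,U]$, and at both of them $\mu$ is at least $\mu(t)/b_k$. If $\theta>0$, their distance is at most $r_k\delta$. The definition of $H$ gives
$$\mu(t)\,|u(t+\delta)-u(t)|\le H\delta^\theta R\xi.\tag{11}$$
Set $v(t)=\mu(t)\delta^{-\theta}|w(t+\delta)-w(t)|$. By (3) and (11),
$$\dot v\le Pv+HR\xi\le P(v-\rho H\xi).$$
The first case gives $v(T)-\rho H\xi\le Q\mu(T)\xi$. Since $P$ is Metzler and $P\xi<0$,
$$v(s)-\rho H\xi\le Q\mu(T)e^{P(s-T)}\xi\le Q\mu(T)\xi.$$

Together, the two cases give $H\le\rho H+Q\mu(T)$. Thus $H\le Q\mu(T)/(1-\rho)$ for every $U$, and we may take $U=\infty$.

Finally, fix $t\ge T$ and put $z=\Phi(u(t))$. Apply (5) on $[t,t+1]$ to $w$ and the constant solution $z$. Using (11) for $0<\delta\le1$, we get
$$\|w(t)-z\|_\xi\le\|w(t+1)-z\|_\xi+\frac H{\mu(t)}\le e^{-c}\|w(t)-z\|_\xi+\frac{KH}{\mu(t)}.$$
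Rearranging proves the lemma. ∎

We now prove Theorem 2. Condition (S$_1$) implies (S$_0$), so Theorem 1 provides $z^*$. Put $x=w-z^*$. Choose $b_k'>1+\beta_k$ and $\varepsilon>0$ with
$$\Big(S-A-\sum_kb_k'B_k\Big)\zeta\ge\varepsilon\zeta.$$
Fix $t_0$; constants may now depend on it. Take $T,T'$ as in Lemma 2, with $\mu\le b_k'\,\mu\circ h_k$ on $[T,\infty)$.

By Gronwall's inequality, $x$ and $\dot x$ are bounded on $[t_0,T']$ by $K\|\varphi-z^*\|$. Since $\min\{1,\delta\}\le\delta^\theta$, Lemma 2 applies with $Q=K\|\varphi-z^*\|$. Apply (4) to $\Phi(u(t))$ and $z^*$, and then use Lemma 2 to replace $\Phi(u(t))$ by $w(t)$. This yields
$$(S-A)|x(t)|\le\sum_kB_k|x(h_k(t))|+\frac{E}{\mu(t)}\zeta,\qquad t\ge T,\tag{12}$$
with $E=K\|\varphi-z^*\|$.

Let $M$ be the maximum of $\mu(t)\|x(t)\|_\zeta$ on $[t_0,U]$. If it is attained before $T$, then $M\le K\|\varphi-z^*\|$. Otherwise it is attained at some $t\ge T$ and in some block $i$. Row $i$ of (12) then gives
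$$\sigma_i\zeta_iM\le M\Big(\big(A+\textstyle\sum_kb_k'B_k\big)\zeta\Big)_i+E\zeta_i,$$
so $M\le E/\varepsilon$. Neither bound depends on $U$. ∎

## Appendix C: Proof of Theorem 3

We use a fact about positive systems. Let $P$ be Metzler and $R_k\ge0$, and suppose that $P+\sum_kr_k^{-\gamma}R_k$ has an eigenvalue with positive real part. Then
$$\dot v(t)=Pv(t)+\sum_kR_kv(r_kt)\tag{13}$$
has a nonnegative solution with $t^\gamma\|v(t)\|\to\infty$.

Indeed, by continuity and the Perron–Frobenius theorem, there are $\gamma'<\gamma$, $\lambda>0$ and a nonzero $\pi\ge0$ with $(P+\sum_kr_k^{-\gamma'}R_k)\pi=\lambda\pi$. The function $t^{-\gamma'}\pi$ is a subsolution of (13) for $t\ge t_0=1+|\gamma'|/\lambda$. Use it as initial data on $[t_0\min_kr_k,t_0]$, extended by a constant to the left. The method of steps and $e^{Pt}\ge0$ give $v(t)\ge t^{-\gamma'}\pi$.

In both constructions below, the external inputs are zero and all $f_q$ are identities. Block $i$ consists of the neurons with first index $i$, and its norm is the largest of their moduli. Unspecified weights are zero.

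**The second matrix in (6) is unstable.** Keep $r_k'=r_k$. Use neurons $(i,l)$, $1\le l\le m$, with damping $\sigma_i$ and identity activations. Neuron $(i,l)$ receives the undelayed weight $A_{ij}$ from $(j,l)$. It receives the weight $(B_k)_{ij}$, with delay $\tau_k$, from $(j,k)$.

Assumption 1 holds because $\sigma_i\ge c_i$. If $v$ solves (13) with $P=A-S$ and $R_k=B_k$, then $w_{(i,l)}=v_i$ solves the network. This gives the required solution.

**The first matrix in (6) is unstable.** Fix an integer $M>1/\min_kr_k$. For a large integer $L$, put
$$\eta=M^{1/L},\qquad n_k=\Big\lceil\frac{\ln(1/r_k)}{\ln\eta}\Big\rceil,\qquad r_k'=\eta^{-n_k}\in(r_k/\eta,r_k].$$
Take $L$ so large that the $n_k$ are distinct elements of $\{1,\dots,L-1\}$, that $r_k'>r_k-\varepsilon$, and that the first matrix in (6) remains unstable with $r_k'$ in place of $r_k$.

Use neurons $(i,l,\nu)$, with $0\le l<L$ and $\nu\in\{1,M\}$. Put $\omega_l=\eta^l\max_i\sigma_i$. Neuron $(i,l,\nu)$ has damping $c_i$ and undelayed self-weight $\omega_le_1$. Its activation $g_\nu$ is the orthogonal projection onto $\mathbb C$ followed by
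$$\varrho\exp(e_1\psi)\mapsto\nu^{-1}\varrho\exp(e_1\nu\psi).$$
This planar map is continuous, and away from $0$ its differential has singular values $1/\nu$ and $1$. So $g_\nu$ is $1$-Lipschitz.

Neuron $(i,l,\nu)$ receives the undelayed weight $A_{ij}$ from $(j,l,\nu)$, for $j\ne i$. It receives the weight $(B_k)_{ij}$, with delayed argument $r'_kt$, from $(j,l',\nu')$, where
$$(l',\nu')=\begin{cases}(l+n_k,\,1),&l+n_k<L,\\(l+n_k-L,\,M),&l+n_k\ge L.\end{cases}$$
Different $k$ give different source neurons, so each ordered pair of neurons has only one delay. In both cases $\nu'r_k'\omega_{l'}=\omega_l$.

Within block $i$, the map $F_i$ multiplies each coordinate by $-c_i+\omega_le_1$. This number has real part $-c_i$ and modulus at least $\sigma_i$, which gives Assumption 1(i). Parts (ii) and (iii) follow from the choice of weights.

Let $v\ge0$ be the solution of (13) found above, for $P=A-C$, $R_k=r_k'B_k$ and the ratios $r_k'$. Define
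$$w_{(i,l,\nu)}(t)=\omega_l^{-1}v_i(t)\exp(e_1\omega_lt).$$
The relation $\nu'r_k'\omega_{l'}=\omega_l$ gives
$$g_{\nu'}\big(w_{(j,l',\nu')}(r_k't)\big)=r_k'\,\omega_l^{-1}v_j(r_k't)\exp(e_1\omega_lt).$$
After the factor $\omega_l^{-1}\exp(e_1\omega_lt)$ is cancelled, the network equations are exactly (13). Hence $w$ is a solution, and $t^\gamma\|w(t)\|\to\infty$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 3

Translate $z^*$ to $0$, so that $\Psi(0,\dots,0)=0$. There are constants $1<b_-\le b_+$ such that
$$b_-\le\mu(t)/\mu(h_k(t))\le b_+$$
for all large $t$. All initial times below are large enough for this to hold. Assumption 4 also gives $\tau_k(t)\to\infty$.

If $\mu(t)\le L\mu(t_0)$, then evaluating $y(t)$ by (7) takes at most $D=\lceil\ln L/\ln b_-\rceil$ levels of substitution. Moreover, solutions of (1) and (7) satisfy
$$\|w(t)\|,\ \|y(t)\|\le K_L\|\varphi\|\qquad\text{when }\mu(t)\le L\mu(t_0),\tag{14}$$
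with $K_L$ independent of $t_0$. For $y$, this holds because $\Psi$ is Lipschitz. For $w$, compare with the zero solution by (5), successively on the intervals where $b_-^j\le\mu(t)/\mu(t_0)\le b_-^{j+1}$. On each such interval, the delayed times do not exceed its left endpoint.

The next lemma is a finite-horizon argument of a familiar type; compare [15].

**Lemma 3.** Suppose that $W,\gamma'>0$ have the following property. For every $L>1$, solutions of (7) satisfy (8), with these constants, whenever $t_0$ is sufficiently large (depending on $L$) and $\mu(t)\le L\mu(t_0)$.

Then for every real $\gamma<\gamma'$ there are $K,T$ such that the following holds. Let $t_0\ge T$, and let $x$ be locally bounded with initial function $\varphi$. Put $\ell(t)=(\mu(t)/\mu(t_0))^\gamma$. If
$$\big\|x(t)-\Psi\big(x(h_1(t)),\dots,x(h_m(t))\big)\big\|\le E/\ell(t),\qquad t>t_0,$$
then $\|x(t)\|\le K(\|\varphi\|+E)/\ell(t)$ for $t\ge t_0$.

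*Proof.* Choose $L$ with $WL^{\gamma-\gamma'}b_+^{|\gamma|}\le1/2$, and take $T$ sufficiently large for this $L$. A solution of (7) started at $s$ depends only on its initial values in
$$\mathcal J(s)=\{s'\in[0,s]:\mu(s')\ge\mu(s)/b_+\}.$$
On $\mathcal J(t_0)$, and for $t\ge t_0$ with $\mu(t)\le L\mu(t_0)$, at most $D$ substitutions give $\ell(t)\|x(t)\|\le K(\|\varphi\|+E)$.

For later $t$, choose $s>t_0$ with $\mu(t)=L\mu(s)$. Let $y$ solve (7) from time $s$, with initial function $x$. On $(s,t]$ the defect of $x$ is at most $L^{|\gamma|}E/\ell(t)$. So at most $D$ substitutions give $\|x(t)-y(t)\|\le KE/\ell(t)$. The hypothesis gives $\|y(t)\|\le WL^{-\gamma'}\sup_{\mathcal J(s)}\|x\|$. Therefore
$$\ell(t)\|x(t)\|\le\tfrac12\sup_{\mathcal J(s)}\ell\|x\|+KE.$$
Take the supremum over $\mathcal J(t_0)\cup[t_0,U]$, absorb the first term on the right, and let $U\to\infty$. ∎

**The lower bound in (9).** Let $0<\gamma<\min\{\gamma_{\rm st},\gamma_D\}$. For large $t_0$, define $T,T'$ by
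$$\mu(T)=b_+\mu(t_0),\qquad\mu(T')=2^{1/\gamma}\mu(T).$$
Then $h_k(t)\ge t_0$ for $t\ge T$. By (14) and (2), both $w$ and $\dot w$ are bounded by $K\|\varphi\|$ on $[t_0,T']$, with $K$ independent of $t_0$. Lemma 2, applied to $\mu^\gamma$, gives
$$\|w(t)-\Phi(u(t))\|\le K\|\varphi\|\big(\mu(t_0)/\mu(t)\big)^\gamma$$
for $t\ge T$. By (14), the same holds for $t_0<t<T$. Lemma 3, with a uniform exponent $\gamma'>\gamma$ of (7), now shows that $\gamma$ is a uniform exponent of the network.

**The upper bound in (9).** Suppose that the network satisfies (8) with constants $W,\gamma$. We verify the hypothesis of Lemma 3 with exponent $\gamma$ and constant $Wb_+^\gamma+1$. That lemma, with $E=0$, then gives $\gamma_{\rm st}\ge\gamma$.

Fix $L>1$ and a number $R>0$, to be chosen in terms of $L$. Let $y$ solve (7) with initial data $(t_0,\varphi)$. Let $t>t_0$ satisfy $\mu(t)\le L\mu(t_0)$. We construct a network solution that is close to $y$ at time $t$.

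Let $V$ be the smallest set that contains $t$ and contains every $h_k(s)$ whenever $s\in V$ and $s>t_0$. Each point of $V$ is obtained from $t$ by a composition of length at most $D$. There are finitely many such compositions. By Assumption 4, if $t_0$ is large in terms of $L$ and $R$, distinct points of $V$ are more than $4R$ apart.

Let $s_-$ be the largest point of $V$ not exceeding $t_0$, and let $s_+$ be the next point of $V$. Put $t_1=s_-+R$. Both $t_0$ and $t_1$ lie in $[s_-,s_+]$, and $h_1(s_+)\le s_-$. Hence
$$b_+^{-1}\le\mu(t_1)/\mu(t_0)\le b_+.$$
For large $t_0$ we also have $h_1(t+R)\le t$, and so $\mu(t+R)\le b_+\mu(t)$.

Choose a continuous initial function on $(-\infty,t_1]$, of norm at most $\|\varphi\|$, which equals $\varphi(s)$ on $[s-R,s+R]$ for every $s\in V$ with $s\le t_0$. Let $w$ be the corresponding network solution. Since $\mu(t+R)\le Lb_+^2\mu(t_1)$, estimate (14) bounds $w$ up to time $t+R$ by $K\|\varphi\|$. It bounds $y$ on $V$ in the same way. Here and below, $K$ depends on $L$ but not on $R$, $t_0$ or $t$.

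Give a point $s\in V$ height $0$ if $s\le t_0$. Otherwise, its height is one more than the largest height of the points $h_k(s)$. All heights are at most $D$. Let $r\ge1$ be a common slope bound, put $R_j=R/(2r)^j$, and define
$$\epsilon_j=\sup\big\{\|w(s')-y(s)\|:\ s\in V\text{ has height at most }j,\ |s'-s|\le R_j\big\}.$$
By construction, $\epsilon_0=0$.

Let $s$ have height between $1$ and $j+1$. The interval $[s-2R_{j+1},s+R_{j+1}]$ lies in $[t_1,t+R]$. On it, $h_k$ stays within $R_j$ of $h_k(s)$. Thus the input $u$ differs there from the constant $\sum_kG_k(y(h_k(s)))$ by at most $K\epsilon_j$. The equilibrium for that constant input is $y(s)$. Applying (5) from time $s-2R_{j+1}$ gives
$$\epsilon_{j+1}\le Ke^{-cR_{j+1}}\|\varphi\|+K\epsilon_j.$$
Choose $R$ so large that these $D$ inequalities force $\epsilon_D\le L^{-\gamma}\|\varphi\|$. Then, for all sufficiently large $t_0$,
$$\|y(t)\|\le\|w(t)\|+\epsilon_D\le(Wb_+^\gamma+1)\big(\mu(t_0)/\mu(t)\big)^\gamma\|\varphi\|.$$
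This proves (9).

Condition (D$_0$) implies $\gamma_D>0$ by continuity, which gives (i). The hypotheses of (ii) give $\gamma_D=\infty$. ∎

**Proof of Corollary 3.** Here $y(t)=\Psi^j(\varphi(h_1^j(t)))$, where $j$ is the least integer with $h_1^j(t)\le t_0$. Also
$$b_-^{j-1}\le\mu(t)/\mu(t_0)\le b_+^j.$$
Every initial value is allowed, and every $j\ge1$ occurs because $h_1$ is continuous for large $t$. A bound on the iterates with $\rho'<1$ therefore gives the uniform exponent $\ln(1/\rho')/\ln b_+$ for (7). Conversely, a uniform exponent $\gamma$ of (7) gives such a bound with $\rho'=b_-^{-\gamma}$. Let $b_\pm\to1+\beta$ and apply Theorem 4(i). ∎

## Appendix E: Proof of Theorem 5

Take $z^*=0$. Passing to the limit in difference quotients shows that $J,J_k$ satisfy Assumption 1 with the same matrices as $F,G_k$. In particular, $\|e^{Jt}\|\le Ke^{-ct}$. The static recursion of the linearized system is
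$$Jy(t)+\sum_kJ_ky(r_kt)=0.\tag{15}$$

**Part (i).** We may assume $0<\gamma<\gamma'<\gamma^*$.

We use Henry's theorem on difference equations [16], [17, Section 9.3]. It states that if $a$ exceeds the supremum of the real parts of the zeros of $\det(I-\sum_ke^{-\lambda l_k}N_k)$, where $l_k>0$, then continuous solutions of $y(s)=\sum_kN_ky(s-l_k)$ are bounded for $s\ge 0$ by $We^{as}$ times their initial supremum norm.

In the variable $s=\ln(t/t_0)$, this gives (8) with exponent $\gamma'$ for continuous solutions of (15). The estimate extends to bounded initial data as follows. Restart at a time $t_1$ slightly after $t_0$. A given value $y(t)$ depends on finitely many values at times up to $t_1$. Interpolate these continuously, together with the values at $t_1$ and at all $r_kt_1$. The resulting initial function satisfies (15) at $t_1$, so it generates a continuous solution with the same value at $t$. Thus Lemma 3 applies to (15).

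Fix a large $t_0\ge1$. For continuous functions vanishing on $(-\infty,t_0]$, put $\|x\|_{(\gamma)}=\sup_{t\ge t_0} t^\gamma\|x(t)\|$. Define
$$(\mathcal Rp)(t)=\int_{t_0}^te^{J(t-s)}p(s)\,ds,\qquad(\mathcal L_ix)(t)=\sum_kr_k^iJ_kx(r_kt).$$
These operators are causal and bounded in this norm, with bounds independent of $t_0$. We claim that the solution of $\dot x=Jx+\mathcal L_0x+p$ with zero initial data satisfies
$$\|x\|_{(\gamma)}\le K\|p\|_{(\gamma)}.\tag{16}$$

Following the differentiation device of the linear theory, choose $j$ with $\|\mathcal R\mathcal L_j\|\le1/2$. Put
$$v=x-\sum_{i=0}^{j-1}(\mathcal R\mathcal L_0)^i\mathcal Rp,\qquad q=(\mathcal L_0\mathcal R)^jp.$$
Then $\dot v=Jv+\mathcal L_0v+q$. We have $(\mathcal Rp)'=J\mathcal Rp+p$ and $(\mathcal L_ix)'=\mathcal L_{i+1}x'$. Hence $q\in C^j$, and $\|q^{(i)}\|_{(\gamma)}\le K\|p\|_{(\gamma)}$ for $i\le j$. Differentiating gives
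$$v^{(i+1)}=Jv^{(i)}+\mathcal L_iv^{(i)}+q^{(i)},\qquad0\le i\le j.$$

For $i=j$, this says $v^{(j)}=\mathcal R\mathcal L_jv^{(j)}+\mathcal Rq^{(j)}$. Taking suprema first on bounded intervals yields $\|v^{(j)}\|_{(\gamma)}\le K\|p\|_{(\gamma)}$.

Suppose this bound holds for $v^{(i+1)}$. The function $y=t^iv^{(i)}$ satisfies
$$Jy(t)+\sum_kJ_ky(r_kt)=t^i\big(v^{(i+1)}(t)-q^{(i)}(t)\big).$$
The right side has norm at most $K\|p\|_{(\gamma)}t^{i-\gamma}$. Lemma 3, with exponent $\gamma-i$, gives the same bound for $v^{(i)}$. Descending to $i=0$ proves (16). By causality, (16) also holds with both suprema restricted to $t\le U$.

Now let $w$ be a network solution tending to $0$, and take $t_0$ later than its initial time. Multiply $w$ by a smooth cutoff that vanishes up to $t_0$ and equals $1$ for large $t$. Call the product $x$. By differentiability at $0$, the function $p=\dot x-Jx-\mathcal L_0x$ satisfies
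$$\|p(t)\|=o\Big(\|x(t)\|+\sum_k\|x(r_kt)\|\Big),\qquad t\to\infty.$$
For $M(U)=\sup_{t_0\le t\le U}t^\gamma\|x(t)\|$, estimate (16) therefore gives $M(U)\le K+M(U)/2$, with $K$ independent of $U$. This proves (i).

**Part (ii).** Suppose that (8) holds for small initial data, with exponent $\gamma>0$. Apply it to $\varepsilon\varphi$, divide by $\varepsilon$, and let $\varepsilon\to0$. By Gronwall's inequality and differentiability at $0$, the rescaled solutions converge on bounded intervals to the solution of the linearized system. So $\gamma$ is a uniform exponent of that system.

By the upper bound in (9), every smaller positive number is a uniform exponent of (15). If $(J+\sum_kr_k^\lambda J_k)v=0$ with $v\ne0$, then the real and imaginary parts of $t^\lambda v$ solve (15). Thus $\gamma\le-\operatorname{Re}\lambda$ for every root $\lambda$, and $\gamma\le\gamma^*$. ∎

## Appendix F: Proof of Theorem 6

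The map $\operatorname{Sgn}$ is bounded and maximal monotone in each block. For a given locally bounded input $u$, the inclusion
$$\dot w_i\in F_i(w)-\hat\kappa_i\operatorname{Sgn}(w_i-\hat z_i)+u_i$$
therefore has global, locally Lipschitz solutions [18].

Inequality (3) remains valid for them. Where the two $i$-th blocks differ, this follows from monotonicity. Where they agree, the left side of row $i$ vanishes almost everywhere and the right side is nonnegative. Picard iteration then gives unique solutions of the delayed system.

The proofs of Lemmas 1 and 2 use the equation only through (3) and local Lipschitz continuity of solutions. Both lemmas thus hold here, with $\Phi(u)$ the unique equilibrium of the inclusion for constant input $u$.

**Phase I: convergence.** Choose $0=s_0<s_1<\cdots$ with $s_{j+1}\ge s_j+1$ and with $h_k(t)\ge s_{j-1}$ for all $t\ge s_j$, $j\ge1$. Interpolate the values $\mu(s_j)=j+1$ linearly. Assumption 3 holds with $\alpha=\beta_k=0$. For this $\mu$, the conditions with $\gamma=0$ and $\gamma=1$ coincide.

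We need a replacement for (4). Put $y=\Phi(u)-\hat z$, $\hat u=\sum_kG_k(\hat z)$ and $\hat S=\operatorname{diag}(\hat\sigma_i)$. We claim that
$$(\hat S-A)|y|\le|u-\hat u|.\tag{17}$$
Rows with $y_i=0$ are trivial. Otherwise, regard $y_i$ as an element of $X$ and put
$$e=y_i/|y_i|,\qquad p=F_i(\hat z)-F_i(\hat z+y_i),\qquad q=\hat\kappa_ie-\hat I_i.$$
The equilibrium equation gives $p+q=F_i(\hat z+y)-F_i(\hat z+y_i)+u_i-\hat u_i$. Hence
$$|p+q|\le\big(A|y|+|u-\hat u|\big)_i.$$

By Assumption 1(i), $\langle e,p\rangle\ge c_i|y_i|$ and $|p|\ge\sigma_i|y_i|$. The angle between $q$ and $e$ is at most $\psi=\arcsin(|\hat I_i|/\hat\kappa_i)<\pi/2$. It follows first that
$$|p+q|\ge\langle e,p+q\rangle\ge c_i|y_i|.$$
Second, the angle between $p$ and $q$ is at most $\pi/2+\psi$, so
$$|p+q|^2\ge|p|^2-2|p||q|\sin\psi+|q|^2\ge|p|^2\cos^2\psi.$$
Together these give $|p+q|\ge\hat\sigma_i|y_i|$, which proves (17).

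Lemma 2 and (17) give (12), with $\hat S$ in place of $S$ and with a finite $E$ depending on the solution. The last paragraph of Appendix B then shows that $\mu(t)\|x(t)\|$ is bounded. Hence $x(t)\to0$.

**Phase II: arrival in finite time.** Put $2\eta=\min_i(\hat\kappa_i-|\hat I_i|)>0$. At almost every time when $x_i\ne0$,
$$\frac d{dt}|x_i|\le\Big(A|x(t)|+\sum_kB_k|x(h_k(t))|\Big)_i-2\eta.$$
There is $\varepsilon_0>0$ such that the right side is at most $-\eta$ whenever $\|x(t)\|$ and all $\|x(h_k(t))\|$ are at most $\varepsilon_0$. By Phase I and Assumption 2, this is the case for all large $t$. Every block therefore reaches zero in finite time and stays there.

If $\|\varphi-\hat z\|<\varepsilon_0$, the same inequality shows that each $|x_i|$ is nonincreasing from the initial time. This gives Lyapunov stability.

Finally, $\hat z$ is an equilibrium of the controlled network exactly when $\hat I_i\in\hat\kappa_i\operatorname{Sgn}(0)$ for every $i$, that is, when $|\hat I_i|\le\hat\kappa_i$. ∎
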